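\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Abu}{A_{\bu}}
\newcommand{\Bbu}{B_{\bu}}
\newcommand{\calR}{\mathscr{R}}
\newcommand{\fdan}{f^\delta_{\alpha,N}}
\newcommand{\fan}{f^0_{\alpha,N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The limits of structured randomness\\ in statistical inverse learning problems}
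\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general error bounds for convex Tikhonov regularization with $N$ independent design points saturate at $1/N$, however small the noise is. Bubba, Burger, Helin and Ratti conjectured that structured random designs can do better. We determine how much can be gained by making the points dependent while keeping the design measure. For Besov penalties with $1<p\le2$ we construct a problem in which independent points stay at $1/N$, whereas a randomly shifted grid reaches $N^{-\varphi}$, where $\varphi$ is the golden ratio. For finite-dimensional observations this exponent is the largest possible: if any dependent design satisfies their approximation hypothesis with a rate $N^{-\rho}$, $\rho\ge\varphi$, then independent points reach $N^{-\rho^2/(\rho+1)}$, and this is sharp for every such $\rho$. The rates refer to the expected symmetric Bregman distance, and those for independent points hold up to factors $N^\eps$.
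\end{abstract}

\section{Introduction}

In statistical inverse learning an unknown is reconstructed from indirect measurements taken at random positions. The theory usually takes these positions to be independent. One can also couple them, for instance by stratification or by shifting a regular grid, without changing how often each part of the domain is visited. The value of such a coupling matters most when the noise is small, since the error is then caused mainly by the sampling.

We study this question for a linear operator $A$ and observations
\[
g_i^\delta=(Af^\dagger)(u_i)+\delta\epsilon_i,\qquad i=1,\dots,N,
\]
where the points $u_i$ follow a design measure $\mu$. The ground truth $f^\dagger$ is estimated by
\begin{equation}\label{eq:tik}
\fdan=\argmin_{f\in X}\Big\{\frac1{2N}\sum_{i=1}^N|(Af)(u_i)-g_i^\delta|^2+\alpha R(f)\Big\},\qquad R(f)=\frac1p\norm f_X^p,
\end{equation}
where $X$ is $\ell^p$ or a Besov space and $1<p\le2$. The error is the symmetric Bregman distance $D_R$.

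Bubba, Burger, Helin and Ratti \cite{BBHR} bound $\E D_R(\fdan,f^\dagger)$ by a standard and an alternative estimate, of the orders
\[
(\delta^2/N)^{1/3}+N^{-\rho}\qquad\text{and}\qquad\delta+N^{-\rho}.
\]
The exponent $\rho$, which is $2Q/q$ in their notation, comes from a hypothesis on how well the design approximates the source condition. We call it the \emph{order} of the sampling scheme (definition \ref{def:order}). Their Monte Carlo argument gives $\rho=1$, and then the alternative estimate is never the better one. They conjecture that it becomes so under suitable sampling schemes and, pointing to \cite{BN}, suggest structured randomness adapted to the operator \cite[Remark 4.13]{BBHR}.

For sufficiently smoothing operators independent points already beat $1/N$, see e.g.\ \cite{Bach}. The real question is therefore whether structure achieves something that independence does not, and how much. We answer it for \emph{balanced} schemes, whose mean empirical measure is $\mu$ and whose dependence is otherwise arbitrary. With $\varphi=(1+\sqrt5)/2$, our results are the following.
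\begin{itemize}
\item Theorem \ref{thm:example} confirms the conjecture. For every $p\in(1,2]$ there is a problem with scalar observations in which a randomly shifted grid yields the rate $\delta+N^{-\varphi}$. With independent points the error is at least of order $N^{-1-\eps}$, even for exact data and the best $\alpha$.
\item Theorem \ref{thm:limit} limits the gain for all operators, design measures and balanced schemes. If some scheme has order $\rho\ge\varphi$, then independent points reach $N^{-\rho^2/(\rho+1)+\eps}$ for small noise. By theorem \ref{thm:example} this is sharp for every $\rho\geq\varphi$. Thus $\varphi$ cannot be increased above, and dependence never gains a full power of $N$ (corollary \ref{cor:golden}).
\item The two theorems also match as functions of $\alpha$. For exact data a scheme of order $\rho$ has error $O(\alpha)$ down to $\alpha=N^{-\rho}$. Independent points keep up with it down to $\alpha=N^{-\rho/2}$, and in general no further. For $p=2$ this means that dependence can double the exponent $Q$, and can do no more (remark \ref{rem:double}).
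\item Section \ref{sec:role} examines the assumptions. The gain is unbounded if the observations are infinite-dimensional or the scheme is not balanced. If the source elements are bounded uniformly, rather than in $L^2(\mu)$, then no scheme has order larger than one unless independent points beat $1/N$ too.
\end{itemize}

Our lower bounds concern Tikhonov regularization and the other methods whose subgradient lies in the range of the sampled adjoint. They are not minimax bounds over all estimators that know $A$ and $\mu$. We also make no attempt to optimize the contribution of the noise.

Optimal rates at a fixed noise level in Hilbert spaces are due to Blanchard and M\"ucke \cite{BM}. The framework of \cite{BBHR} has since been extended to shearlets \cite{BR}, minimax rates have been obtained for $\ell^1$ penalties \cite{RBHR}, and non-reflexive spaces are treated in \cite{JR}. These works do not compare sampling schemes. In approximation theory, optimal rates are obtained from designs whose distribution is adapted to the operator, either independent \cite{Bach,KU} or repulsive \cite{BBC}. When the distribution is kept, the known gains are small. Independent uniform points have essentially the optimal order on Sobolev spaces \cite{KNS}. The closest work known to us is by Shimizu, Cheng, Musco and Weare \cite{SCMW}, who compare dependent and independent sampling with equal marginals and save a logarithm in polynomial regression. We know of no earlier result that identifies the largest possible gain.

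We borrow several ideas. The weights in section \ref{sec:normal} are a variant of the coherence-reducing reweighting of Cohen et al.\ \cite{Cohen}. What is new is a differential inequality, derived from the mere existence of a good dependent scheme, which controls how much the reweighting loses. The passage to $p<2$ uses a change of density in the manner of Lewis \cite{Lewis}, and the examples rely on antithetic pairs \cite{HM}.

Section \ref{sec:preliminaries} fixes the setting. In section \ref{sec:normal} we bound the normal sampling operator of an independent design from below, and section \ref{sec:rates} turns this bound into convergence rates. Section \ref{sec:example} contains the matching example and section \ref{sec:role} the discussion of the assumptions.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $1<p\le2$ and $q=p/(p-1)$. The constants hidden in $\lesssim$ and $\simeq$, and the generic constant $C$, depend only on $p$, $\rho$, $\eps$ and the numbers $m$ and $D_0$ introduced below. The order of self-adjoint operators is denoted by $\preceq$.

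\subsection{Problem setting}

We take $X=\ell^p$, which covers the Besov penalties of \cite{BBHR} after a rescaling of the wavelet coefficients. Let $\mu$ be a probability measure on a Borel set $U\subset\R^d$, and let $V$ be a Hilbert space with norm $|\cdot|$. The operator $A$ maps $X$ to the bounded continuous functions from $U$ to $V$. We write $A_uf=(Af)(u)$, and $a_\lambda$ is the image of the $\lambda$-th unit vector.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] We have $m:=\dim V<\infty$ and $\norm{A_u}\le1$ for all $u\in U$.
\item[(b)] If $p<2$, then $\sum_\lambda\norm{a_\lambda}_\infty^q\le1$.
\end{itemize}
\end{assumption}

Up to normalization, the two bounds are assumptions 2.1 and 5.3 of \cite{BBHR}, and $m$ is finite in the applications considered there. Assumption \ref{ass} is in force unless we say otherwise.

Let $Y_\mu=L^2(U,\mu;V)$, and let $V_N$ be $V^N$ with the norm $\norm{\bar w}_{V_N}^2=\frac1N\sum_i|\bar w_i|^2$. For $\bu\in U^N$, the operator $A$ induces $A_\mu:X\to Y_\mu$ and $\Abu:X\to V_N$. Of the noise $\epsilon_N=(\epsilon_i)_{i=1}^N$ we only require $\E\norm{\epsilon_N}_{V_N}^2\le1$. If $r$ and $r^\dagger$ are the unique subgradients of $R$ at $f$ and $f^\dagger$, then
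\[
D_R(f,f^\dagger)=\langle r-r^\dagger,f-f^\dagger\rangle,\qquad f_\lambda=|r_\lambda|^{q-2}r_\lambda .
\]
The ground truth ranges over the source set
\[
\Omega=\{f^\dagger\in X\;|\;r^\dagger=A_\mu^*w,\ \norm w_{Y_\mu}\le1\}.
\]
For $p=2$ this is the closure of the set in \cite[Proposition 4.5]{BBHR}, the result whose improvement is asked for in \cite[Remark 4.13]{BBHR}.

The next estimate is a coordinatewise version of the usual argument \cite{BO,BBHR}.

\begin{lemma}\label{lem:det}
For $\bu\in U^N$ and $\bar w\in V_N$ put
\[
e=r^\dagger-\Abu^*\bar w,\qquad \Delta(e)=\sum_\lambda(|r^\dagger_\lambda|+|e_\lambda|)^{q-2}e_\lambda^2 .
\]
Then
\[
D_R(\fdan,f^\dagger)+\frac1\alpha\|\Abu(\fdan-f^\dagger)\|_{V_N}^2\lesssim\Delta(e)+\alpha\norm{\bar w}_{V_N}^2+\frac{\delta^2}\alpha\norm{\epsilon_N}_{V_N}^2 .
\]
\end{lemma}

\begin{proof}
Let $h=\fdan-f^\dagger$, and let $r^\dagger+z$ be the subgradient at $\fdan$. The optimality condition for \eqref{eq:tik} is
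\begin{equation}\label{eq:opt}
r^\dagger+z=\alpha^{-1}\Abu^*(\delta\epsilon_N-\Abu h).
\end{equation}
Pairing it with $h$ gives
\[
\langle z,h\rangle+\alpha^{-1}\norm{\Abu h}_{V_N}^2=-\langle e,h\rangle+\alpha^{-1}\langle\delta\epsilon_N-\alpha\bar w,\Abu h\rangle_{V_N}.
\]
If $|z_\lambda|\ge2|e_\lambda|$, then $|e_\lambda h_\lambda|\le\frac12z_\lambda h_\lambda$. Otherwise the mean value theorem gives $|h_\lambda|\lesssim(|r_\lambda^\dagger|+|e_\lambda|)^{q-2}|e_\lambda|$. Hence $|\langle e,h\rangle|\le\frac12\langle z,h\rangle+C\Delta(e)$. Young's inequality handles the last term.
\end{proof}

\subsection{Sampling schemes}

A \emph{scheme} assigns to every $N$ a random design $\bu\in U^N$. Its law may depend on $A$ and $\mu$, but not on $f^\dagger$. The scheme is \emph{balanced} if
\[
\frac1N\sum_{i=1}^N\Prob(u_i\in W)=\mu(W)\quad\text{for all Borel sets }W\subset U.
\]
Examples are proportional stratification, antithetic sampling, randomized quasi-Monte Carlo rules and $N$-point determinantal processes with intensity $N\mu$. By \emph{independent points} we always mean the scheme $\bu\sim\mu^{\otimes N}$. As in \cite{BBHR}, let
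\[
\calR(\beta,\bu;f^\dagger)=\inf_{\bar w\in V_N}\Big\{\frac1q\|r^\dagger-\Abu^*\bar w\|_{X^*}^q+\frac\beta2\norm{\bar w}_{V_N}^2\Big\}.
\]

\begin{defn}\label{def:order}
A scheme has \emph{order} $\rho$ if there is a constant $D_0$ such that
\begin{equation}\label{eq:order}
\E\calR(\beta,\bu;f^\dagger)\le D_0\big(\beta+N^{-q\rho/2}\big)\quad\text{for all }\beta>0,\ N\ge1,\ f^\dagger\in\Omega .
\end{equation}
\end{defn}

This is the hypothesis of \cite[Theorems 4.11 and 4.12]{BBHR} on $\calR$, with $Q=q\rho/2$. For $\beta=N^{-q\rho/2}$ it shows that the minimizer $\bar w$ and its residual $e$ satisfy
\begin{equation}\label{eq:cert}
\E\norm{\bar w}_{V_N}^2\lesssim1,\qquad\E\norm e_{X^*}^q\lesssim N^{-q\rho/2}.
\end{equation}
Since $\Delta(e)\lesssim\norm e_{X^*}^2+\norm e_{X^*}^q$ by H\"older's inequality, lemma \ref{lem:det} gives
\begin{equation}\label{eq:alt}
\sup_{f^\dagger\in\Omega}\E D_R(\fdan,f^\dagger)\lesssim\alpha+N^{-\rho}+\delta^2/\alpha .
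\end{equation}
For $\alpha=\delta+N^{-\rho}$ this is the alternative estimate. A sufficient condition for order $\rho$ is that, almost surely,
\begin{equation}\label{eq:crit}
\norm{A_\mu h}_{Y_\mu}^2\le C\big(\norm{\Abu h}_{V_N}^2+N^{-\rho}\norm h_X^2\big)\quad\text{for all }h\in X.
\end{equation}
Indeed, the Hahn--Banach theorem then yields $r^\dagger=\Abu^*\bar w+e$ with $\norm{\bar w}_{V_N}^2+N^\rho\norm e_{X^*}^2\le C$.

\begin{rem}
For $p=2$ we have $2\calR(\beta,\bu;f^\dagger)=\beta\int_\beta^\infty\alpha^{-2}\|\fan-f^\dagger\|_X^2\,d\alpha$ by spectral calculus. Hence \eqref{eq:alt} implies \eqref{eq:order} up to a logarithm in $\beta$. In this case the hypothesis asks for little more than the error bound itself.
\end{rem}

\section{Bounds on the normal sampling operator}\label{sec:normal}

In this section we suppose that a balanced scheme of order $\rho>1$ exists. Let $H$ be a finite-dimensional Hilbert space, let $\iota:H\to X$ have norm at most one, and put $T=A\iota$. The operators $T_u$, $T_\mu$ and $T_\bu$ are defined as for $A$. For a weight $\omega:U\to[0,1]$ we write
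\[
B_\mu[\omega]=\int_U\omega(u)\,T_u^*T_u\,\mu(du),\qquad\Bbu[\omega]=\frac1N\sum_{i=1}^N\omega(u_i)\,T_{u_i}^*T_{u_i},
\]
and we omit the weight when $\omega\equiv1$. The eigenvalues of $B_\mu$ are $1\ge\kappa_1\ge\kappa_2\ge\cdots$. No constant depends on $H$ or $\iota$.

The scheme enters only through the following lemma. It says that a set which carries most of the energy of many functions must have large measure, since the scheme has to place many points in it.

\begin{lemma}\label{lem:count}
There is a constant $K\ge1$ with the following property. Let $n\ge1$ be an integer, $W\subset U$ a Borel set and $L\subset H$ a subspace such that
\begin{equation}\label{eq:conc}
\langle B_\mu[1_{U\setminus W}]h,h\rangle+n^{-\rho}\norm h_H^2\le\frac1{4K}\langle B_\mu h,h\rangle\quad\text{for all }h\in L.
\end{equation}
Then $\dim L\le2mn\,\mu(W)$. In particular, $\kappa_j\lesssim j^{-\rho}$.
\end{lemma}

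\begin{proof}
Let $\bv$ be the $n$-point design of the scheme, and suppose $\langle B_\mu h,h\rangle=1$. Apply \eqref{eq:cert} to $w=T_\mu h$. Then $B_\mu h=T_\bv^*\bar w+\iota^*e$, and the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:K}
\E\sup_{g\in H\setminus\{0\}}\frac{\langle B_\mu h,g\rangle^2}{\langle(B_\bv+n^{-\rho})g,g\rangle}\le\E\big(\norm{\bar w}_{V_n}^2+n^\rho\norm e_{X^*}^2\big)\le K .
\end{equation}
This defines $K$.

Let $d=\dim L$. By \eqref{eq:conc}, the form of $B_\mu$ is an inner product on $L$. Choose an orthonormal basis $h_1,\dots,h_d$ for it, and let $M$ be the matrix of the form of $B_\bv+n^{-\rho}$ in this basis. The entry $(M^{-1})_{ii}$ is the supremum in \eqref{eq:K} for $h=h_i$, restricted to $g\in L$. Thus $\E\tr M^{-1}\le Kd$.

Write $M=M'+M''$, where $M'$ collects the design points in $W$. Since the scheme is balanced,
\[
\E\operatorname{rank}M'\le mn\,\mu(W),\qquad\E\tr M''\le d/(4K).
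\]
A unit vector $x\in\ker M'$ satisfies $1\le\langle M''x,x\rangle^{1/2}\langle M^{-1}x,x\rangle^{1/2}$. Summing over an orthonormal basis of $\ker M'$ and taking expectations, we get
\[
d-mn\,\mu(W)\le(\E\tr M'')^{1/2}(\E\tr M^{-1})^{1/2}\le d/2 .
\]
For $W=U$ it follows that at most $2mn$ eigenvalues exceed $4Kn^{-\rho}$, which gives the last claim.
\end{proof}

Independent sampling reproduces $B_\mu$ well only if no single point has too much influence. We therefore reduce the weight of such points, as in \cite{Cohen}, and use lemma \ref{lem:count} at all scales to bound the loss.

\begin{prop}\label{prop:weight}
Let $1\le k\le\Lambda$ be real numbers, and let $\zeta:U\to[0,\infty)$ satisfy $\int\zeta\,d\mu\le1$. Put
\begin{equation}\label{eq:Gamma}
\beta=k^{-\rho},\qquad\Gamma=1+(k^2/\Lambda)^{\rho/(\rho+1)}.
\end{equation}
There is a weight $\omega:U\to(0,1]$ such that $G=B_\mu[\omega]+\beta$ satisfies $B_\mu\preceq C\Gamma G$ and
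\begin{equation}\label{eq:lev}
\omega(u)\big(\tr(G^{-1}T_u^*T_u)+k\zeta(u)\big)\le\Lambda\quad\text{for all }u\in U.
\end{equation}
\end{prop}

\begin{proof}
The map that sends $\omega$ to
\[
u\mapsto\min\Big\{1,\ \frac{\Lambda}{\tr\big((B_\mu[\omega]+\beta)^{-1}T_u^*T_u\big)+k\zeta(u)}\Big\}
\]
preserves the pointwise order. Its iterates starting from $\omega\equiv1$ therefore decrease, and by dominated convergence their limit $\omega$ is a fixed point. It is positive and satisfies \eqref{eq:lev}, with equality wherever $\omega(u)<1$.

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $G^{-1/2}B_\mu G^{-1/2}$. We must show that $\nu_1\lesssim\Gamma$. Define
\[
d(t)=\#\{j\;|\;\nu_j>t\},\qquad\tau(t)=k+\sum_j\min\{\nu_j,t\},
\]
so that $d$ is the right derivative of $\tau$. Since $G\succeq\beta$, we have $\nu_j\le\kappa_j/\beta\lesssim(k/j)^\rho$. Hence $\tau(4K)\lesssim k$.

Fix $t\ge1$ and let $W=\{\omega<1/t\}$. The operator $Y=G^{-1/2}B_\mu[\omega1_W]G^{-1/2}$ satisfies both $Y\preceq I$ and $Y\preceq t^{-1}G^{-1/2}B_\mu G^{-1/2}$. Computing its trace in an eigenbasis of the latter operator gives $\tr Y\le\sum_j\min\{1,\nu_j/t\}$. Now we integrate the equality in \eqref{eq:lev} over $W$ and obtain
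\begin{equation}\label{eq:muW}
\Lambda\,\mu(W)\le\tr Y+k/t\le\tau(t)/t .
\end{equation}

Suppose that $d(4Kt)\ge1$. Then $t<\nu_1\le1/\beta$, so the integer $n=\lceil(t\beta)^{-1/\rho}\rceil$ is at most $2kt^{-1/\rho}$. Moreover,
\[
B_\mu[1_{U\setminus W}]+n^{-\rho}\preceq tB_\mu[\omega]+t\beta=tG .
\]
There is a subspace of dimension $d(4Kt)$ on which $\langle B_\mu h,h\rangle\ge4Kt\langle Gh,h\rangle$, and this subspace satisfies \eqref{eq:conc}. Lemma \ref{lem:count} and \eqref{eq:muW} yield
\[
d(4Kt)\le4m\frac k\Lambda\,t^{-1-1/\rho}\,\tau(t),
\]
which also holds when $d(4Kt)=0$. As $\tau$ is nondecreasing, we arrive at
\begin{equation}\label{eq:ode}
\tau'(t)=d(t)\le C\frac k\Lambda\,t^{-1-1/\rho}\,\tau(t)\quad\text{for }t\ge4K.
\end{equation}
The function $t^{-1-1/\rho}$ is integrable at infinity and $k\le\Lambda$. Gr\"onwall's inequality therefore gives $\tau(t)\lesssim\tau(4K)\lesssim k$ for all $t$. Inserting this into \eqref{eq:ode}, we find $d(t)\lesssim(k^2/\Lambda)\,t^{-1-1/\rho}$. Since $d(t)$ is an integer, it vanishes for $t\ge C\Gamma$.
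\end{proof}

We say that an event is \emph{overwhelmingly likely} if its complement has probability at most $CN\exp(-\frac1{20}\log^2N)$. This is smaller than any power of $1/N$ for large $N$.

\begin{cor}\label{cor:iid}
In proposition \ref{prop:weight}, let $\Lambda=N/\log^2N$ with $N$ large. For $N$ independent points it is overwhelmingly likely that
\begin{equation}\label{eq:event}
B_\mu\preceq C\Gamma\,(\Bbu[\omega]+\beta).
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:lev}, lemma \ref{lem:matrix} applies to $Z_i=\omega(u_i)G^{-1/2}T_{u_i}^*T_{u_i}G^{-1/2}$. It gives $\Bbu[\omega]+\beta\succeq G/2$.
\end{proof}

\section{The $p$-homogeneous regularizer and rates for independent points}\label{sec:rates}

For $p<2$ we apply section \ref{sec:normal} to a weighted Euclidean norm. Coordinates with $a_\lambda\equiv0$ play no role and are omitted. Given positive numbers $\sigma_1,\dots,\sigma_J$, let $H=\R^J$ and
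\begin{equation}\label{eq:iota}
(\iota g)_\lambda=\sigma_\lambda^{(q-2)/2}g_\lambda\quad(\lambda\le J),\qquad(\iota g)_\lambda=0\quad(\lambda>J).
\end{equation}
By H\"older's inequality, $\norm\iota^2\le(\sum_\lambda\sigma_\lambda^q)^{1-2/q}$. We choose the weights by a variational argument modelled on \cite{Lewis}.

\begin{lemma}\label{lem:lewis}
Let $p<2$, suppose that a balanced scheme of order $\rho>1$ exists, and let $\theta=(1+\eps)/\rho<1$ with $\eps>0$. For every $J$ there are weights with $\sum_{\lambda\le J}\sigma_\lambda^q\le1$ such that
\[
\norm{a_\lambda}_\infty\lesssim\sigma_\lambda\quad\text{and}\quad\langle(T_\mu T_\mu^*)^{\theta-1}a_\lambda,a_\lambda\rangle_{Y_\mu}\lesssim\sigma_\lambda^2\qquad\text{for all }\lambda\le J.
\]
Here $T_\mu T_\mu^*$ acts on the span of $a_1,\dots,a_J$ in $Y_\mu$, where it is positive definite.
\end{lemma}

\begin{proof}
Let $S_v=\sum_{\lambda\le J}v_\lambda\,a_\lambda\otimes a_\lambda$ on this span, and maximize
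\[
\frac1\theta\tr S_v^\theta-\frac{q-2}q\sum_{\lambda\le J}v_\lambda^{q/(q-2)}\quad\text{subject to}\quad v_\lambda\ge\norm{a_\lambda}_\infty^{q-2}.
\]
The function is smooth and tends to $-\infty$ at infinity, so there is a maximizer $v$. Put $\sigma_\lambda=v_\lambda^{1/(q-2)}$, so that $S_v=T_\mu T_\mu^*$. Differentiation in $v_\lambda$ gives $\langle S_v^{\theta-1}a_\lambda,a_\lambda\rangle\le\sigma_\lambda^2$, with equality unless $\sigma_\lambda=\norm{a_\lambda}_\infty$. By assumption \ref{ass}(b),
\[
\Sigma:=\sum_\lambda\sigma_\lambda^q\le1+\sum_\lambda v_\lambda\langle S_v^{\theta-1}a_\lambda,a_\lambda\rangle=1+\tr S_v^\theta .
\]
Lemma \ref{lem:count}, applied to $\iota/\norm\iota$, bounds the $j$-th eigenvalue of $S_v$ by $C\Sigma^{1-2/q}j^{-\rho}$. Since $\theta\rho>1$, we get $\Sigma\le1+C\Sigma^{\theta(1-2/q)}$ and hence $\Sigma\lesssim1$. It remains to divide the weights by a constant.
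\end{proof}

The cost of independence is described by the function
\[
\Phi_N(\alpha)=\big(\alpha^{\rho-1}N^{-\rho}\big)^{1/(\rho+1)}.
\]
We have $\Phi_N(\alpha)\le\alpha$ exactly when $\alpha\ge N^{-\rho/2}$. Also, $\Phi_N(N^{-\rho})=N^{-\rho^2/(\rho+1)}$, and $\rho^2/(\rho+1)\ge1$ exactly when $\rho\ge\varphi$.

\begin{thm}[Limit of the gain]\label{thm:limit}
Suppose that assumption \ref{ass} holds and that some balanced scheme has order $\rho\ge\varphi$. Then, for independent points, every $\eps>0$ and $N^{-\rho}\le\alpha\le1$,
\[
\sup_{f^\dagger\in\Omega}\E D_R(\fdan,f^\dagger)\lesssim N^\eps\big(\alpha+\Phi_N(\alpha)\big)+\frac{\delta^2}\alpha .
\]
In particular, for $\delta\le\alpha=N^{-\rho}$ the error is $O(N^{-\rho^2/(\rho+1)+\eps})$.
\end{thm}

\begin{proof}
It suffices to treat large $N$ and small $\eps$, and to prove the bound with $N^{q\eps}$ in place of $N^\eps$. Fix $r^\dagger=A_\mu^*w$ with $\norm w_{Y_\mu}\le1$. Put $\Lambda=N/\log^2N$ and $k=\min\{\alpha^{-1/\rho},\Lambda\}$, and define $\beta$ and $\Gamma$ by \eqref{eq:Gamma}. Then
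\[
\alpha\le\beta\le\alpha\log^{2\rho}N,\qquad\alpha\Gamma\le(\alpha+\Phi_N(\alpha))\log^2N .
\]
By lemma \ref{lem:det}, it is enough to construct $\bar w$ such that
\begin{equation}\label{eq:goal}
\norm{\bar w}_{V_N}^2\lesssim\Gamma,\qquad\E\Delta(e)\lesssim N^{(q-2)\eps}\,\Gamma\beta .
\end{equation}
Since $\Gamma\le2k^{\rho/(\rho+1)}$ and $\rho\ge\varphi$, we have
\begin{equation}\label{eq:usephi}
\Gamma\le2k,\qquad\Gamma k\beta\le2k^{1-\rho^2/(\rho+1)}\le2 .
\end{equation}

\emph{Step 1: truncation.} Let $t_J(u)\le1$ be the norm of $A_u^*:V\to\ell^q$ followed by the restriction to the coordinates $\lambda>J$. As $m<\infty$, we have $t_J\to0$ pointwise. If $\norm{\bar w}_{V_N}\lesssim N$, then by H\"older's inequality these coordinates contribute at most $CN^q\int t_J^q\,d\mu$ to $\E\Delta(e)$. We fix $J$ so that this is at most $N^{-\rho}$, and consider only $\lambda\le J$ from now on.

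\emph{Step 2: choice of $\iota$ and $\zeta$.} For $p=2$, let $\iota$ be the inclusion of $\R^J$ and let $\zeta=0$. For $p<2$, take $\iota$ from lemma \ref{lem:lewis}. Let $\chi_j$ be orthonormal eigenfunctions of $T_\mu T_\mu^*$ for the nonzero eigenvalues $\kappa_j$. For each $\lambda$ we have $a_\lambda/\sigma_\lambda=\sum_jc_j\chi_j$ with $\sum_j\kappa_j^{\theta-1}c_j^2\lesssim1$. The terms with $\kappa_j>\beta$ add up to $Tg_\lambda$, where $g_\lambda=\sum_{\kappa_j>\beta}c_j\kappa_j^{-1}T_\mu^*\chi_j$. Thus
\begin{equation}\label{eq:split}
a_\lambda/\sigma_\lambda=Tg_\lambda+\psi_\lambda,\qquad\norm{g_\lambda}_H^2\lesssim\beta^{-\theta},\qquad\norm{\psi_\lambda}_{Y_\mu}^2\lesssim\beta^{1-\theta}.
\end{equation}
The bound $\norm{a_\lambda}_\infty\lesssim\sigma_\lambda$ and the Cauchy--Schwarz inequality for $Tg_\lambda$ give
\[
|\psi_\lambda(u)|^2\lesssim\Psi(u):=1+\sum_{\kappa_j>\beta}\kappa_j^{1-\theta}|\chi_j(u)|^2 .
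\]
Since $\sum_j\kappa_j^\theta\lesssim1$, we have $\int\Psi\,d\mu\lesssim1+\beta^{1-2\theta}$. We set $\zeta=\Psi/\int\Psi\,d\mu$.

\emph{Step 3: construction of $\bar w$.} Take $\omega$ from proposition \ref{prop:weight}. If \eqref{eq:event} fails, let $\bar w=0$. Then $\Delta(e)\lesssim1$, so this case is negligible by corollary \ref{cor:iid}. Otherwise let
\[
z=(\Bbu[\omega]+\beta)^{-1}T_\mu^*w,\qquad\bar w_i=\omega(u_i)\,T_{u_i}z .
\]
Then $\iota^*e=\beta z$. The number $E=\langle(\Bbu[\omega]+\beta)z,z\rangle=\langle w,T_\mu z\rangle$ satisfies $E^2\le\langle B_\mu z,z\rangle\le C\Gamma E$. Therefore
\begin{equation}\label{eq:energy}
\frac1N\sum_i\frac{|\bar w_i|^2}{\omega(u_i)}+\frac1\beta\norm{\iota^*e}_H^2=E\lesssim\Gamma .
\end{equation}
This proves the first bound in \eqref{eq:goal}, and for $p=2$ also the second.

\emph{Step 4: the size of the coordinates.} Let $p<2$. Then $\norm{\iota^*e}_H^2=\sum_\lambda\sigma_\lambda^{q-2}e_\lambda^2$ and $|r_\lambda^\dagger|\le\norm{a_\lambda}_\infty\lesssim\sigma_\lambda$. It remains to compare $|e_\lambda|$ with $\sigma_\lambda$. By \eqref{eq:lev}, $\omega|\psi_\lambda|^2\lesssim(\Lambda/k)(1+\beta^{1-2\theta})$. For each $\lambda$, lemma \ref{lem:scalar} now shows that
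\begin{equation}\label{eq:emp}
\frac1N\sum_i\omega(u_i)|\psi_\lambda(u_i)|^2\lesssim\beta^{1-\theta}+\frac{1+\beta^{1-2\theta}}k
\end{equation}
with probability at least $1-\exp(-\log^2N)$. By \eqref{eq:split},
\[
\frac{e_\lambda}{\sigma_\lambda}=\langle\iota^*e,g_\lambda\rangle_H+\langle w,\psi_\lambda\rangle_{Y_\mu}-\frac1N\sum_i\langle\bar w_i,\psi_\lambda(u_i)\rangle .
\]
Suppose that \eqref{eq:emp} holds. Using \eqref{eq:energy}, the identity $\beta^{-\theta}=k^{1+\eps}$ and \eqref{eq:usephi}, we get
\[
\frac{e_\lambda^2}{\sigma_\lambda^2}\lesssim\Gamma\Big(\beta^{1-\theta}+\frac{1+\beta^{1-2\theta}}k\Big)\lesssim k^{2\eps}\Big(\Gamma k\beta+\frac\Gamma k\Big)\lesssim N^{2\eps}.
\]
The coordinates for which \eqref{eq:emp} holds thus contribute at most $CN^{(q-2)\eps}\norm{\iota^*e}_H^2\lesssim N^{(q-2)\eps}\Gamma\beta$ to $\Delta(e)$. For the others we use $|e_\lambda|\le(1+\norm{\bar w}_{V_N})\norm{a_\lambda}_\infty$. By assumption \ref{ass}(b), their expected contribution is at most $CN^q\exp(-\log^2N)$. This proves \eqref{eq:goal}.
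\end{proof}

\section{Randomly shifted grids}\label{sec:example}

We now show that theorem \ref{thm:limit} is sharp. Let $\mu$ be the Lebesgue measure on the set $U$ of non-dyadic points of $(0,1)$. On this set, step functions with dyadic jumps are continuous. Let $\bar N$ be the largest power of two not exceeding $N$. The \emph{shifted grid} consists of the points $(i+v)/\bar N$, $0\le i<\bar N$, with one uniform $v\in U$, and of $N-\bar N$ further uniform points. It is a balanced scheme.

\begin{thm}[Attainment of the gain]\label{thm:example}
Let $1<p\le2$ and $\rho\ge\varphi$. There is an operator $A$ with $V=\R$ that satisfies assumption \ref{ass} and has the following properties, in which $\eps>0$ is arbitrary and $N$ is large.
\begin{itemize}
\item[(i)] The shifted grid has order $\rho$.
\item[(ii)] For independent points, every estimator $\hat f$ whose subgradient lies in $\ran\Abu^*$ satisfies
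\[
\sup_{f^\dagger\in\Omega}\E D_R(\hat f,f^\dagger)\gtrsim N^{-\rho^2/(\rho+1)-\eps}.
\]
\item[(iii)] For independent points and $N^{-\rho}\le\alpha\le\Phi_N(\alpha)\le1/N$,
\[
\sup_{f^\dagger\in\Omega}\E D_R(\fan,f^\dagger)\gtrsim N^{-\eps}\,\Phi_N(\alpha).
\]
\end{itemize}
\end{thm}

By \eqref{eq:opt}, part (ii) applies to $\fdan$ for every $\delta\ge0$ and every parameter choice, even one that knows $f^\dagger$.

The idea is to observe one coordinate only as a small signed perturbation of a much larger term, which changes rapidly with $u$. The grid meets each large term with both signs, so the term cancels. Independent points rarely meet the same term twice.

\subsection{The operator}

A \emph{block} is a pair $b=(n,k)$ of powers of two with $k\ge2$ and $1\le n\le\min\{k,k^{\rho-1}\}$. Let $\ell_b$ be the largest number $2^{-j}$ not exceeding $\frac14(1+\log_2k)^{-3}$. There are at most $1+\log_2k$ blocks for each $k$, so $\sum_b\ell_b<\frac14$. We can therefore choose pairwise disjoint intervals $F_b,W_b\subset(\frac12,1)$ with dyadic endpoints and lengths $\ell_b$ and $\ell_b/n$. Divide $F_b$, and each half of $W_b$, into $k$ equal cells.

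Let $\be_0,\dots,\be_k$ be the standard basis of $\R^{k+1}$, and write $z=z_0\be_0+z'$ with $z'\perp\be_0$. A Hadamard matrix provides an orthonormal basis $\xi_1,\dots,\xi_k$ of $\be_0^\perp$ with $|\langle\xi_i,\be_j\rangle|=k^{-1/2}$ for $i,j\ge1$. Put
\[
\eta=n^{(1-\rho)/2}\le1,\qquad t=(nk^{1-\rho})^{1/2}\le1,
\]
and define $y_b:U\to\R^{k+1}$ by
\[
y_b(u)=\begin{cases}
\pm\eta\be_0+t\be_j&\text{on the $j$-th cell of the left $(+)$ or right $(-)$ half of }W_b,\\
k^{(1-\rho)/2}\xi_j&\text{on the $j$-th cell of }F_b,\\
0&\text{elsewhere.}
\end{cases}
\]
A direct computation gives
\begin{equation}\label{eq:pop}
\int_U\langle y_b,z\rangle^2\,d\mu=\ell_b\big(n^{-\rho}z_0^2+2k^{-\rho}|z'|^2\big).
\end{equation}

We realize $X$ as the $\ell^p$-sum, over all blocks, of the spaces $L^p(\{-1,1\}^{k+1})$ with the uniform probability measure. After a rescaling of the coordinates this is $\ell^p$. Let $A_u$ be the functional whose component in the block $b$ is the function
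\[
x\mapsto c_b\big(1_{(0,1/2)}(u)+\langle y_b(u),x\rangle\big),\qquad x\in\{-1,1\}^{k+1},\quad c_b=c\,\ell_b^\rho .
\]
Its supremum over $u$ is at most $c_b(2+\max_j|\langle\xi_j,x\rangle|)$ in absolute value. By Hoeffding's inequality and a union bound, this has $L^q$ norm at most $Cc_b\sqrt{\log2k}$. The $q$-th powers of these norms are summable over the blocks. For small $c>0$ we obtain $\sum_\lambda\norm{a_\lambda}_\infty^q\le1$. It follows that each $Af$ is continuous and that assumption \ref{ass} holds.

\subsection{The upper bound for the grid}

\begin{proof}[Proof of theorem \ref{thm:example}(i)]
We verify \eqref{eq:crit}, which is trivial for $N=1$. For $h=(h_b)\in X$, let $z_b\in\R^{k+1}$ be the mean of $h_b(x)x$ over the cube. Khintchine's inequality in $L^q$ and duality give $|z_b|\lesssim\norm{h_b}_{L^p}$. As $p\le2$, it follows that $\sum_b|z_b|^2\lesssim\norm h_X^2$.

The function $Ah$ is constant on $(0,\frac12)$, and this interval contains half of the grid. On $F_b\cup W_b$ it equals $c_b\langle y_b,z\rangle$ with $z=z_b$. We treat the two terms of \eqref{eq:pop} separately.

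If $\bar N\ge2n/\ell_b$, the grid points in $W_b$ form $\bar N\ell_b/(2n)$ pairs with equal cell index and opposite signs. Each pair contributes
\[
(\eta z_0+tz_j)^2+(-\eta z_0+tz_j)^2\ge2\eta^2z_0^2
\]
to $\sum_i\langle y_b(u_i),z\rangle^2$, for a total of at least $\bar N\ell_bn^{-\rho}z_0^2$. If $\bar N<2n/\ell_b$, then $c_b^2\ell_bn^{-\rho}\lesssim N^{-\rho}$.

If $\bar N\ge k/\ell_b$, every cell of $F_b$ contains $\bar N\ell_b/k$ grid points, and together they contribute $\bar N\ell_bk^{-\rho}|z'|^2$. If $\bar N<k/\ell_b$, then $c_b^2\ell_bk^{-\rho}\lesssim N^{-\rho}$. Summation over the blocks gives \eqref{eq:crit}.
\end{proof}

\subsection{The lower bounds for independent points}

Let $\alpha$ be as in (iii). For (ii) we take $\alpha=N^{-\rho}$, which lies in this range because $\rho\ge\varphi$. Fix $\eps\in(0,1)$. Let $k$ be the smallest power of two with $k\ge N^\eps\alpha^{-1/\rho}$, and let $n$ be the largest power of two with $n^{\rho+1}\le Nk^{\rho-1}$. The inequalities $\alpha\le\Phi_N(\alpha)\le1/N$ imply $N^{1+2\eps}\le k^2$ and $N\le k^{\rho(\rho-1)}$. Hence $b=(n,k)$ is a block, and
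\begin{equation}\label{eq:params}
\frac{\eta^2}{t^2}\cdot\frac Nn\simeq1,\qquad\Big(\frac nk\Big)^{\rho+1}\le N^{-2\eps},\qquad n^{-\rho}\gtrsim N^{-\rho\eps}\Phi_N(\alpha),\qquad\ell_b\gtrsim\log^{-3}N .
\end{equation}

Let $w$ equal $1$ on $(0,\frac12)$, $\pm\sqrt n$ on the two halves of $W_b$, and zero elsewhere. Then $\norm w_{Y_\mu}\le1$. We have $r^\dagger=A_\mu^*w=r^0+r^1$, where $r^0$ is half the constant value of $A_u$ on $(0,\frac12)$, and $r^1$ is the function $c_b\vartheta x_0$ in the block $b$, with
\[
\vartheta=\ell_bn^{-\rho/2}\le\tfrac14 .
\]
In particular, $r^\dagger\ge c_b/4$ in this block.

Suppose that $\hat f$ has the subgradient $\Abu^*\bar w$. Its component in the block $b$ is a constant plus $c_b\langle\gamma,x\rangle$, where $\gamma=\frac1N\sum_i\bar w_iy_b(u_i)$. For real numbers $a,a'$ we have
\[
(|a|^{q-2}a-|a'|^{q-2}a')(a-a')\ge\tfrac12\big(|a|^{q-2}+|a'|^{q-2}\big)(a-a')^2 .
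\]
Since $1,x_0,\dots,x_k$ are orthonormal on the cube, it follows that
\[
D_R(\hat f,f^\dagger)\gtrsim c_b^q\,|\gamma-\vartheta\be_0|^2 .
\]
By \eqref{eq:params}, $c_b^q\vartheta^2\gtrsim N^{-2\rho\eps}\Phi_N(\alpha)$. As $\eps$ is arbitrary, both lower bounds follow once we show that
\begin{equation}\label{eq:far}
|\gamma-\vartheta\be_0|\gtrsim\vartheta\quad\text{with probability at least }\tfrac14 .
\end{equation}
Let $M$ and $M'$ be the numbers of points in $W_b$ and $F_b$. Then $\E M\le N/n$. Given which points fall into these intervals, their cell indices $j_i$, and the signs $s_i$ of those in $W_b$, are independent and uniform.

\begin{proof}[Proof of theorem \ref{thm:example}(ii)]
Here $k\ge N^{1+\eps}$ and $N/n\lesssim N^{1/(\rho+1)}$. We work on the event $M\le2N/n$, which has probability at least $\frac12$ and on which $M^2/k\to0$.

With conditional probability at least $1-M^2/k$, the points in $W_b$ have distinct cell indices. Let $P$ be the projection onto the span of the corresponding vectors $\be_j$, and let $\Xi=\sum_{u_i\in F_b}\xi_{j_i}\otimes\xi_{j_i}$. Given $P$ and $M'$, the matrix $P\Xi P$ has mean $(M'/k)P$. Since $|P\xi_j|^2=M/k$, its variance in the Frobenius norm is at most $M'(M/k)^2\le M^2/k$. So $\norm{P\Xi P}\le\frac14$ with conditional probability tending to one. As $\Xi$ dominates the projection onto its range, we then have
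\[
|\langle v,\tilde v\rangle|\le\tfrac12|v||\tilde v|\quad\text{for }v\in\ran P,\ \tilde v\in\ran\Xi .
\]

For any $\bar w$, write $\gamma'=v+\tilde v$ according to the contributions of $W_b$ and $F_b$. The last inequality gives $|v|\le2|\gamma'|$. Because the cell indices in $W_b$ are distinct, the Cauchy--Schwarz inequality and \eqref{eq:params} give
\[
|\gamma_0|\le\frac\eta t\sqrt M\,|v|\lesssim|\gamma'| .
\]
Thus $\vartheta\le|\gamma_0-\vartheta|+C|\gamma'|$, which proves \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:example}(iii)]
We test $\gamma$ against the vector
\[
z=\be_0-\frac\eta t\sum_{u_i\in W_b}s_i\be_{j_i}.
\]
By \eqref{eq:params}, $\E|z|^2\lesssim1$. For $u_i\in W_b$, the product $\langle y_b(u_i),z\rangle$ is $-\eta$ times the sum of the signs of the other points in $W_b$ with the same cell index. For $u_i\in F_b$, its conditional mean square is $k^{-\rho}|z'|^2$. Hence
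\[
\E\frac1N\sum_i\langle y_b(u_i),z\rangle^2\le\frac{\eta^2N}{n^2k}+k^{-\rho}\,\E|z'|^2\lesssim k^{-\rho}.
\]
By the Markov and Chebyshev inequalities, the following hold together with probability at least $\frac12$: we have $|z|\lesssim1$ and $\frac1N\sum_i\langle y_b(u_i),z\rangle^2\lesssim k^{-\rho}$, and at least $N/4$ points lie in $(0,\frac12)$.

On this event $r^0$ is the image under $\Abu^*$ of a vector of norm at most one. Lemma \ref{lem:det} with the residual $e=r^1$ gives
\[
\alpha^{-1}\|\Abu(\fan-f^\dagger)\|_{V_N}^2\lesssim\vartheta^2+\alpha .
\]
By \eqref{eq:opt}, the subgradient at $\fan$ is therefore $\Abu^*\bar w$ with $\norm{\bar w}_{V_N}^2\lesssim1+\vartheta^2/\alpha$. Consequently,
\[
\frac{\langle\gamma,z\rangle^2}{\vartheta^2}\lesssim\frac{k^{-\rho}}{\vartheta^2}+\frac{k^{-\rho}}\alpha\le\ell_b^{-2}\Big(\frac nk\Big)^\rho+N^{-\rho\eps},
\]
which tends to zero by \eqref{eq:params}. For large $N$ we get $|\langle\gamma-\vartheta\be_0,z\rangle|\ge\vartheta/2$, and \eqref{eq:far} follows.
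\end{proof}

\subsection{The largest possible gain}

\begin{cor}\label{cor:golden}
Fix $p\in(1,2]$ and $\rho_0\ge1$. Consider the problems that satisfy assumption \ref{ass} and for which, with independent points,
\[
\inf_{\alpha>0}\sup_{f^\dagger\in\Omega}\E D_R(\fan,f^\dagger)
\]
is not $O(N^{-\rho'})$ for any $\rho'>\rho_0$. The largest order of a balanced scheme for such a problem is
\[
\frac{\rho_0+\sqrt{\rho_0^2+4\rho_0}}2 .
\]
This number is smaller than $\rho_0+1$, and for $\rho_0=1$ it is the golden ratio.
\end{cor}

\begin{proof}
The number is the solution $\rho\ge\varphi$ of $\rho^2/(\rho+1)=\rho_0$. Theorem \ref{thm:example} attains it, and theorem \ref{thm:limit} excludes every larger order.
\end{proof}

\begin{rem}[The exponent $Q$]\label{rem:double}
Let $p=2$, so that $Q=\rho$, and suppose that a balanced scheme has order $\rho\ge2$. The bounds \eqref{eq:goal} with $k=\sqrt\Lambda$ show that independent points have every order below $\rho/2$. In the example they have no order $\rho'\in(\rho/2,\rho]$, since \eqref{eq:alt} with $\delta=0$ and $\alpha=N^{-\rho'}$ would contradict theorem \ref{thm:example}(iii). So the largest factor by which dependence can increase $Q$ is two.
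\end{rem}

\section{The role of the assumptions}\label{sec:role}

\subsection{Infinite-dimensional observations and unbalanced schemes}

The general theory of \cite{BBHR} allows $\dim V=\infty$. In that case theorem \ref{thm:limit} fails completely.

\begin{prop}
Let $p=2$, and let $U$ and $\mu$ be as in section \ref{sec:example}. There is an operator with $\dim V=\infty$ and $\norm{A_u}\le1$ for which one balanced scheme has every order, whereas independent points give $\sup_{f^\dagger\in\Omega}\E\|\fdan-f^\dagger\|_X^2\ge1/(100N)$ for all $\alpha$ and $\delta$.
\end{prop}

\begin{proof}
For $j\ge1$, let $X_j$ be the $\ell^2$ space over the finite words in an alphabet of $16^j$ letters. Let $h_j$ be the basis vector of the empty word, and let $L_a$ prepend the letter $a$. The $L_a$ are isometries with mutually orthogonal ranges, and $L_a^*h_j=0$. Read a sign $s(u)$ from the first binary digit of $u$, and letters $a_j(u)$ from disjoint groups of later digits. On $X=V=\bigoplus_jX_j$ define
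\[
A_u=\frac12\bigoplus_j\big(s(u)2^{-j}+L_{a_j(u)}^*\big).
\]
Then
\[
A_\mu^*A_\mu=\frac14\bigoplus_j\Big(4^{-j}+16^{-j}\sum_aL_aL_a^*\Big)\preceq\frac12\bigoplus_j4^{-j}.
\]
The points $u$ and $u+\frac12$ (mod 1) have the same letters and opposite signs, so the average of $A_u^*A_u$ over this pair dominates $\frac14\bigoplus_j4^{-j}$. Take $\lfloor N/2\rfloor$ uniform pairs, and one more uniform point if $N$ is odd. This scheme satisfies \eqref{eq:crit} for every $\rho$.

For independent points, choose $j$ with $2N\le4^j<8N$. With probability at least $\frac78$ the letters $a_j(u_i)$ are distinct. Then $L=-2^{-j}\sum_is(u_i)L_{a_j(u_i)}$ satisfies $L^*L=N4^{-j}\le\frac12$. The vector $h=\sum_{l\ge0}L^lh_j$ has $\norm h^2\le2$ and $\langle h,h_j\rangle=1$. From $h=h_j+Lh$ we get $L_{a_j(u_i)}^*h=-2^{-j}s(u_i)h$, that is, $\Abu h=0$. Hence $\fdan\perp h$. The ground truth $f^\dagger=2^{-j-1}h_j=(A_\mu^*A_\mu)^{1/2}h_j$ belongs to $\Omega$, and $\|\fdan-f^\dagger\|^2\ge4^{-j}/8\ge1/(64N)$.
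\end{proof}

\begin{rem}
Balance is needed as well, because of the familiar advantage of changing the design measure \cite{Bach,KU}. Let $p=2$ and $A_uf=f_j$ on an interval of length $2^{-j}$. A design with at least $2^{-j-1}N$ points in the $j$-th interval for each $j\le N/2$ satisfies \eqref{eq:crit} for every $\rho$. Independent points miss a fixed interval of length about $1/N$ with probability bounded away from zero, and so they saturate at $1/N$.
\end{rem}

\subsection{Bounded source elements}

In their treatment of Besov penalties, the authors of \cite{BBHR} bound the source element $w$ uniformly. Let $\Omega_\infty\subset\Omega$ be the set of ground truths with continuous $w$ and $\norm w_\infty\le1$. On this set the threshold $\varphi$ drops to one. The second half of the following proof is essentially the known analysis of kernel quadrature with uniformly drawn nodes \cite{Chatalic}.

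\begin{prop}
Suppose that assumption \ref{ass} holds and that some scheme, balanced or not, satisfies \eqref{eq:order} on $\Omega_\infty$ with $\rho>1$. Then, for independent points and every $\eps>0$,
\[
\sup_{f^\dagger\in\Omega_\infty}\E D_R(\fdan,f^\dagger)\lesssim\alpha+N^{-2\rho/(\rho+1)+\eps}+\delta^2/\alpha .
\]
\end{prop}

\begin{proof}
Truncate as in step 1 of the proof of theorem \ref{thm:limit}, and use \eqref{eq:iota} with $\sigma_\lambda=\norm{a_\lambda}_\infty$. Let $g$ be a standard Gaussian vector in $H$. Each $T_ug$ has covariance at most $I$. Clipping $Tg$ radially at the level $C\sqrt{\log2n}$ therefore changes it by at most $n^{-\rho}$ in expected squared $Y_\mu$ norm. Applying \eqref{eq:cert} to the clipped function, we get for the $n$-point design $\bv$ of the scheme
\[
\sum_{j>mn}\kappa_j^2\le\E\operatorname{dist}(B_\mu g,\ran T_\bv^*)^2\lesssim n^{-\rho}\log2n .
\]
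Hence $\kappa_j^2\lesssim j^{-\rho-1}\log2j$, and $\mathcal N(\beta):=\tr(B_\mu(B_\mu+\beta)^{-1})\lesssim\beta^{-2/(\rho+1)-\eps/2}$ for $\beta\le1$.

Let $N$ be large and $\beta=m\log^2N/N$. By lemma \ref{lem:matrix}, it is overwhelmingly likely that $B_\mu+\beta\preceq2(\Bbu+\beta)$. If this fails, take $\bar w=0$. Otherwise put
\[
w_\bu=(w(u_i))_{i=1}^N,\qquad\xi=T_\mu^*w-T_\bu^*w_\bu,\qquad z=(\Bbu+\beta)^{-1}\xi,\qquad\bar w=w_\bu+T_\bu z .
\]
Then $\iota^*e=\beta z$. The number $E=\langle\xi,z\rangle=\norm{T_\bu z}^2+\beta\norm z^2$ satisfies $E\le\norm{T_\mu z}+\norm{T_\bu z}\le3\sqrt E$. Thus $\norm{\bar w}_{V_N}\le4$ and $|e_\lambda|\le5\sigma_\lambda$. The coordinates $\lambda\le J$ therefore contribute to $\Delta(e)$ at most
\[
C\norm{\iota^*e}_H^2\le C\beta E\le2C\beta\langle(B_\mu+\beta)^{-1}\xi,\xi\rangle .
\]
By independence and $\norm w_\infty\le1$, the right-hand side has expectation at most $2C\beta\mathcal N(\beta)/N\lesssim N^{-2\rho/(\rho+1)+\eps}$. Lemma \ref{lem:det} gives the claim.
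\end{proof}

\section{Conclusions}

Dependence between the design points can break the saturation at $1/N$ where independence cannot, as conjectured in \cite{BBHR}, and a shifted grid suffices. With finite-dimensional observations and a fixed design measure the benefit has an exact limit. Where independent points stay at $1/N$, the alternative estimate can reach $\delta+N^{-\varphi}$ and no higher order. The limit is the same for all $1<p\le2$.

Several questions remain. We have not removed the factors $N^\eps$, and we have not determined the exact gain of balanced schemes for bounded source elements. It would also be interesting to know whether an estimator that uses $\mu$ can recover part of the loss from independent points. Finally, our constants degenerate as $p\to1$, so the $\ell^1$ and total variation penalties require different arguments.

\appendix

\section{Technical lemmas}

We use the matrix Bernstein inequality in the following form \cite[Theorem 7.7.1]{Tropp}. Let $Y$ be a sum of independent centred symmetric matrices whose largest eigenvalues are at most $L$. If $\E Y^2\preceq S$ and $t\ge\norm S^{1/2}+L/3$, then
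\[
\Prob(\lambda_{\max}(Y)\ge t)\le4\,\frac{\tr S}{\norm S}\exp\Big(-\frac{t^2/2}{\norm S+Lt/3}\Big).
\]

\begin{lemma}\label{lem:matrix}
Let $Z_1,\dots,Z_N$ be i.i.d.\ positive semidefinite matrices with $\tr Z_i\le\Lambda\le N/20$ and $\E Z_1\preceq I$. Then $\frac1N\sum_iZ_i\succeq\E Z_1-\frac12I$ with probability at least $1-4(\Lambda+1)\exp(-N/(20\Lambda))$.
\end{lemma}

\begin{proof}
Take $Y=\frac1N\sum_i(\E Z_1-Z_i)$, $L=\Lambda/N$, $t=\frac12$ and $S=L(\E Z_1+P)$, where $P$ is any orthogonal projection of rank one. Then $\E Y^2\preceq S$, $L\le\norm S\le2L$ and $\tr S\le L(\Lambda+1)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $Y_1,\dots,Y_N$ be i.i.d.\ with values in $[0,b]$, and let $x>0$. Then $\frac1N\sum_iY_i\le2\E Y_1+bx/N$ with probability at least $1-\exp(-x)$.
\end{lemma}

\begin{proof}
We have $\E\exp(Y_1/b)\le1+2\E Y_1/b\le\exp(2\E Y_1/b)$. Apply Markov's inequality to $\exp(\sum_iY_i/b)$.
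\end{proof}

\end{document}
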